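# A short proof of linear convergence of the proximal gradient method for actuator selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actuator selection for a stochastically forced linear system can be posed as a convex problem whose smooth part is neither uniformly smooth nor uniformly strongly convex. Zare, Mohammadi, Dhingra, Georgiou, and Jovanović proved that the proximal gradient method nevertheless converges linearly from every stabilizing initial condition. We give a short, self-contained proof of their theorem with the same hypotheses, step-sizes, and rate. A completion of squares describes the sublevel sets and the tangent planes of the cost. One eigenvector identity then gives strong convexity, and minimizing the proximal model over a sublevel set shows that the iterates never leave it. The argument also yields an explicit strong convexity modulus that is independent of the state matrix and has the optimal order in the cost level.

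## I. Introduction

Convex formulations of controller design are useful at large scale only if they can be solved with inexpensive iterations. The proximal gradient (PG) method is a natural choice when a quadratic performance index is combined with a nonsmooth penalty on the controller structure. Its textbook analysis requires curvature bounds on the whole domain. In feedback design such bounds are available only on sublevel sets of the cost, and a careless step can destroy closed-loop stability.

For actuator selection, Zare *et al.* resolved this difficulty in [1, Theorem 1]. Any proof along these lines must establish the curvature bounds and keep the iterates in the region where they hold. This paper does both by elementary linear algebra and convexity.

Section II reviews earlier proofs and explains what is simplified. Section III sets up the optimization problem. Section IV states two propositions and deduces the theorem from them. Section V tests the strong convexity modulus on an example, and Section VI concludes. The propositions are proved in the Appendix.

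## II. Background and contribution

### A. Actuator selection and convergence analysis

Sparsity-promoting feedback design was developed in [4]. A convex formulation for row-sparse gains appeared in [5], and a splitting algorithm for sensor and actuator selection in [6]. The authors of [1] eliminated the state covariance and applied the PG method to the remaining variable.

Their convergence proof has four parts.

1. Compactness of the sublevel sets is transferred from a theorem of Toivonen [7] on stabilizing gains.
2. The Hessian is assembled from four blocks and shown to be positive definite by contradiction.
3. Invariance of a sublevel set follows from a first-exit argument in the step-size, which uses a continuity theorem for the proximal map [8].
4. The rate is obtained by referring to the proof of [9, Theorem 10.29].

Mohammadi *et al.* [2], [3] later made the strong convexity modulus explicit. They supplemented the Hessian formula with a lower bound on the covariance and with upper bounds on the gain and on the inverse closed-loop Lyapunov operator.

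Related work establishes gradient dominance of the unregularized cost as a function of the gain [10], [11], or treats PG methods under local smoothness by backtracking [12], [13]. Those results concern different iterations from the fixed-step method studied here.

### B. Main contribution

We replace the first three parts of this proof and write out the fourth. The cost is a maximum of affine functions indexed by the feedback gain, and the gap between the cost and each of them is a perfect square. This one fact replaces both Toivonen's theorem and the Hessian computation. Measuring an increment of the covariance relative to the covariance itself then gives an explicit modulus, without any of the three auxiliary bounds of [2], [3]. Finally, the minimizer of the proximal model over a sublevel set is an interior point, so it coincides with the PG update. No continuation in the step-size is needed, and no stability theory is used anywhere.

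Several ingredients are known.

- The variational formula for the matrix-fractional function, including its domain, is in [14], [15]. We prove the case we need.
- Our completed square is a finite-increment counterpart of the Hessian formula [1, Lemma 2]. At the optimal unregularized gain it becomes the classical cost-gap identity; see [3, Lemma 2].
- Splitting an increment through the closed-loop Lyapunov equation comes from [1]–[3].
- Testing a Lyapunov equation on an eigenvector is a standard device, also used in the proof of [1, Lemma 1]. We apply it to a generalized eigenvector of two solutions. This gives an algebraic form of the classical comparison between Lyapunov solutions; cf. [16].
- The final contraction estimate is the standard one from [9].

## III. Problem formulation

Let $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$, and let
$$\dot x=Ax+Bu+d$$
be driven by white noise $d$ with covariance $V\succ0$. Under a stabilizing feedback $u=-Kx$, the steady-state covariance $X$ solves
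$$(A-BK)X+X(A-BK)^*=-V. \tag{1}$$
For weights $Q\succ0$ and $R\succ0$, the performance index is $\operatorname{trace}(QX+K^*RKX)$. A zero row of $K$ corresponds to an unused actuator.

The matrix $Y=KX$ has the same zero rows as $K$, and it turns (1) into
$$AX+XA^*-BY-Y^*B^*=-V. \tag{2}$$
We keep the standing assumption of [1].

**Assumption 1.** The map $X\mapsto AX+XA^*$ is a bijection of $\mathbb C^{n\times n}$.

We regard $\mathbb C^{m\times n}$ as a real Euclidean space with $\langle Y,Z\rangle:=\operatorname{Re}\operatorname{trace}(Y^*Z)$. Equation (2) has a unique solution $X(Y)$, which is affine in $Y$. It is Hermitian because its adjoint also solves (2). On the open set
$$\mathcal D_s:=\{Y\in\mathbb C^{m\times n}\mid X(Y)\succ0\},$$
which parameterizes the stabilizing gains, define
$$f(Y):=\operatorname{trace}\big(QX(Y)+Y^*RY\,X(Y)^{-1}\big). \tag{3}$$
Since matrix inversion is smooth, $f$ is infinitely differentiable on $\mathcal D_s$. Row-sparsity is promoted by
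$$g(Y):=\sum_{i=1}^m w_i\|\mathrm e_i^*Y\|_2,\qquad w_i>0 .$$

**Problem 1.** Given $\gamma>0$, minimize $F(Y):=f(Y)+\gamma g(Y)$ over $Y\in\mathcal D_s$.

This is the actuator selection problem of [1], labeled there by $\delta=1$.

## IV. The proximal gradient algorithm

### A. Proximal gradient method for actuator selection

With $\mathbf{prox}_h(W):=\operatorname{argmin}_Z\big(h(Z)+\frac12\|Z-W\|_F^2\big)$, the PG iteration is
$$Y^{k+1}:=\mathbf{prox}_{\alpha\gamma g}\big(Y^k-\alpha\nabla f(Y^k)\big). \tag{4}$$
Equivalently, for $\alpha>0$ the successor $Y^+$ of $Y\in\mathcal D_s$ is the unique minimizer of the model
$$M(Z):=f(Y)+\langle\nabla f(Y),Z-Y\rangle+\frac1{2\alpha}\|Z-Y\|_F^2+\gamma g(Z). \tag{5}$$
This minimization is over all of $\mathbb C^{m\times n}$, so the inclusion $Y^+\in\mathcal D_s$ has to be proved.

### B. Convergence of the proximal gradient algorithm

Write $\mathcal D(a):=\{Y\in\mathcal D_s\mid f(Y)\le a\}$. We call positive numbers $\mu_a$ and $L_a$ a *strong convexity modulus* and a *smoothness parameter* of $f$ over $\mathcal D(a)$ if, for all $Y,Z\in\mathcal D(a)$,
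$$\frac{\mu_a}2\|Z-Y\|_F^2\;\le\; f(Z)-f(Y)-\langle\nabla f(Y),Z-Y\rangle\;\le\;\frac{L_a}2\|Z-Y\|_F^2. \tag{6}$$
On a convex set, the left inequality is the first-order form of strong convexity. The right one holds for every Lipschitz constant of $\nabla f$, by integration along a segment. Thus (6) covers the constants used in [1].

The first proposition reduces convergence to properties of a single sublevel set. The second supplies those properties.

**Proposition 1.** *Let $Y^0\in\mathcal D_s$ and $a>F(Y^0)$. Suppose that $\mathcal D(a)$ is compact and convex and that (6) holds. Then Problem 1 has a unique solution $Y^\star$. For every $\alpha\in[0,1/L_a]$, the iterates (4) remain in $\mathcal D(a)$ and satisfy*
$$\|Y^{k+1}-Y^\star\|_F^2\le(1-\mu_a\alpha)\,\|Y^k-Y^\star\|_F^2. \tag{7}$$

Let $q$, $r$, and $v$ denote the smallest eigenvalues of $Q$, $R$, and $V$.

**Proposition 2.** *Every nonempty sublevel set $\mathcal D(a)$ is compact and convex. Over this set, $\nabla f$ is Lipschitz continuous and $f$ is strongly convex with modulus*
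$$\frac{2qr}{a\,(1+\kappa a)^2},\qquad\text{where}\quad\kappa:=\frac{\|B\|_2}{v\sqrt{qr}}. \tag{8}$$

Together they give [1, Theorem 1].

**Theorem 1.** *Let $Y^0\in\mathcal D_s$ and $a>f(Y^0)+\gamma g(Y^0)$. Then $f$ is strongly convex and smooth over $\mathcal D(a)$, and Problem 1 has a unique solution $Y^\star$. For any strong convexity modulus $\mu_a$ and smoothness parameter $L_a$ over $\mathcal D(a)$, and any $\alpha\in[0,1/L_a]$, the iterates (4) remain in $\mathcal D(a)$ and satisfy (7).*

*Proof:* Since $g\ge0$, the set $\mathcal D(a)$ contains $Y^0$. Proposition 2 therefore provides the hypotheses of Proposition 1. ∎

**Remark 1.** Coercivity of $g$, which is assumed in [1, Proposition 1], plays no role. The proof uses only that $g$ is nonnegative, convex, lower semicontinuous, and finite at $Y^0$.

**Remark 2.** The modulus in [3, Proposition 1], also quoted in [1, Remark 2], has the form $2qr/\big(a(1+\eta a^2)^2\big)$, where $\eta$ depends on $A$ and the other problem data. It decays as $a^{-5}$. The modulus (8) decays as $a^{-3}$ and does not involve $A$.

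## V. An example

The order $a^{-3}$ cannot be improved in general. Take $m=n=1$, $A=-1$, and $B=Q=R=V=1$. For real $Y<1/2$, equation (2) gives $X=1/2-Y$, and
$$f=2X-1+\frac1{4X},\qquad \frac{\mathrm d^2f}{\mathrm dY^2}=\frac1{2X^3}.$$
For $a>1/2$, the point with $X=a/2$ has $f=a-1+1/(2a)<a$, so it is interior to $\mathcal D(a)$. Hence the largest modulus $\mu_a$ satisfies
$$\frac{2}{a(1+a)^2}\le\mu_a\le\frac4{a^3},$$
where the lower bound is (8). The ratio of the two bounds tends to $2$ as $a\to\infty$.

## VI. Concluding remarks

Linear convergence of the PG method for actuator selection follows from a completed square, an eigenvector identity, and the fact that a local minimizer of a convex function is global. The theorem needs no formula for $L_a$, and any valid value may be used, including the one in [1, Lemma 1]. The proof does rely on positive definiteness of $Q$ and $V$. It would be of interest to find an equally direct argument for semidefinite data under suitable observability and controllability conditions.

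## Appendix

### A. Proof of Proposition 1

Outside $\mathcal D(a)$ we have $F\ge f>a>F(Y^0)$. On the compact convex set $\mathcal D(a)$, the function $F$ attains its minimum and is strictly convex by (6). Hence Problem 1 has a unique solution $Y^\star$, and $Y^\star\in\mathcal D(a)$.

For $\alpha=0$ the iterates are constant, so let $0<\alpha\le1/L_a$. Fix $Y\in\mathcal D_s$ with $F(Y)<a$, and note that $Y\in\mathcal D(a)$. By (6), the model (5) satisfies
$$F(Z)\le M(Z)\le F(Z)+\frac{1-\mu_a\alpha}{2\alpha}\|Z-Y\|_F^2\qquad\text{for all }Z\in\mathcal D(a). \tag{9}$$

Let $P$ minimize $M$ over the compact set $\mathcal D(a)$. Then
$$f(P)\le F(P)\le M(P)\le M(Y)=F(Y)<a .$$
Since $f$ is continuous on the open set $\mathcal D_s$, the point $P$ is interior to $\mathcal D(a)$. It is therefore a local, and hence global, minimizer of the convex function $M$. Thus $P=Y^+$, which shows that $Y^+\in\mathcal D(a)$ and $F(Y^+)<a$.

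The function $M$ is $(1/\alpha)$-strongly convex with minimizer $Y^+$, and $M(Y^+)\ge F(Y^+)\ge F(Y^\star)$. Using (9) at $Z=Y^\star$, we obtain
$$\frac1{2\alpha}\|Y^+-Y^\star\|_F^2\le M(Y^\star)-M(Y^+)\le M(Y^\star)-F(Y^\star)\le\frac{1-\mu_a\alpha}{2\alpha}\|Y-Y^\star\|_F^2 .$$
Induction starting from $Y=Y^0$ completes the proof. ∎

### B. Proof of Proposition 2

For arbitrary $K,Y\in\mathbb C^{m\times n}$, set
$$\ell_K(Y):=\operatorname{trace}\big(QX(Y)\big)+2\langle K,RY\rangle-\operatorname{trace}\big(RKX(Y)K^*\big).$$
This expression is affine in $Y$ and at most quadratic in $K$. For $Y\in\mathcal D_s$, expanding the square gives
$$f(Y)-\ell_K(Y)=\big\|R^{1/2}\big(Y-KX(Y)\big)X(Y)^{-1/2}\big\|_F^2. \tag{10}$$
Thus $f(Y)=\max_K\ell_K(Y)$ on $\mathcal D_s$, with the maximum attained at $K=YX(Y)^{-1}$.

*1) Compactness, convexity, and smoothness:* We claim that
$$\mathcal D(a)=\{Y\in\mathbb C^{m\times n}\mid \ell_K(Y)\le a\ \text{ for all }K\}. \tag{11}$$
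By (10), it suffices to show that $X:=X(Y)$ is positive definite for each $Y$ in the right-hand side.

A real quadratic polynomial that is bounded above has a nonpositive quadratic part and attains its maximum, as one sees by diagonalizing it. Apply this to $K\mapsto\ell_K(Y)$. The first property, with $K=\mathrm e_1z^*$ for arbitrary $z\in\mathbb C^n$, gives $X\succeq0$. The second gives a $K$ at which the gradient $2R(Y-KX)$ vanishes. Then $Y=KX$, so (1) holds. If $Xz=0$, equation (1) yields $z^*Vz=0$, and so $z=0$. This proves (11). In particular, $\mathcal D(a)$ is closed and convex.

Now let $Y\in\mathcal D(a)$, $X:=X(Y)$, and $K:=YX^{-1}$. Then
$$a\ge f(Y)\ge q\|X^{1/2}\|_F^2+r\|KX^{1/2}\|_F^2\ge2\sqrt{qr}\,\|KX^{1/2}\|_F\|X^{1/2}\|_F. \tag{12}$$
Since $Y=(KX^{1/2})X^{1/2}$, this gives $\|Y\|_F\le a/(2\sqrt{qr})$. Hence $\mathcal D(a)$ is a compact convex subset of $\mathcal D_s$. The second derivatives of $f$ are bounded on it by continuity, so $\nabla f$ is Lipschitz continuous there.

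*2) Strong convexity:* Keep $Y$, $X$, and $K$ as in (12). For $Z\in\mathcal D(a)$, put
$$N:=X(Z)-X,\qquad E:=Z-KX(Z),\qquad\text{so that}\quad Z-Y=E+KN .$$
By (10), $f-\ell_K$ is nonnegative on the open set $\mathcal D_s$ and vanishes at $Y$. The affine function $\ell_K$ is therefore the first-order Taylor polynomial of $f$ at $Y$. Moreover, $q\operatorname{trace}X(Z)\le f(Z)\le a$ gives $X(Z)\preceq(a/q)I$. Identity (10) at $Z$ now yields
$$f(Z)-f(Y)-\langle\nabla f(Y),Z-Y\rangle=\|R^{1/2}EX(Z)^{-1/2}\|_F^2\ge\frac{qr}a\|E\|_F^2. \tag{13}$$

It remains to bound $KN$ in terms of $E$. Write (2) for $Z=KX(Z)+E$ and subtract (1) to get
$$(A-BK)N+N(A-BK)^*=BE+E^*B^*. \tag{14}$$
Each eigenvalue $\lambda$ of the Hermitian matrix $S:=X^{-1/2}NX^{-1/2}$ is real and satisfies $Nz=\lambda Xz$ for some unit vector $z$. Multiply (14) by $z^*$ on the left and $z$ on the right, and use (1):
$$2\operatorname{Re}(z^*BEz)=\lambda\,z^*\big((A-BK)X+X(A-BK)^*\big)z=-\lambda\,z^*Vz .$$
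Hence $\|S\|_2\le2\|B\|_2\|E\|_F/v$. Since $KN=(KX^{1/2})SX^{1/2}$, inequality (12) gives
$$\|KN\|_F\le\frac{a}{2\sqrt{qr}}\,\|S\|_2\le\kappa a\,\|E\|_F .$$
Therefore $\|Z-Y\|_F\le(1+\kappa a)\|E\|_F$. Substituting this into (13) gives the left inequality in (6) with the modulus (8). ∎
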